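# MILEAGE Revisited: A Counterexample and a Short Proof of the Corrected Generalization Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The main statistical guarantee for Multiple Instance LEArning with Global Embedding (MILEAGE) is a Rademacher complexity bound, with a resulting error bound, that does not depend on the sizes of the bags (Zhang et al., 2013). Both bounds are false, so no proof at the stated strength exists. This paper gives counterexamples and a short proof of the corrected bounds, in which the local contribution of a bag with $n_i$ instances is multiplied by $60\sqrt{\ln(en_i)}$. The order of this factor is optimal. For bags with a common size and norm bound, the same order appears in a recent preprint on $k$-means. The proof given here allows each bag its own size and norm. It rests on three telescoping sums and uses no covering numbers or combinatorial dimensions.

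## 1. Introduction

In *Multiple Instance Learning (MIL)*, an example is a bag of instances, and a linear classifier scores a bag by its best instance. MILEAGE (Zhang et al., 2013) mixes this ***local*** score with the score of a ***global*** feature vector. I take the main theorem of that paper to be its generalization guarantee. This consists of its Theorem 3, which bounds the Rademacher complexity of the mixed classifiers, and its Theorem 4, which deduces an error bound. Its Theorems 1 and 2 concern the optimizer and are not treated here.

The claimed bound charges nothing for the freedom to choose the best instance, and this makes it false. For a quick check, take the two bags $\{1\}$ and $\{1,-1\}$ on the real line, with purely local scores and $|w|\le1$. The scores are $w$ and $|w|$. With the definition in (Shawe-Taylor & Cristianini, 2004), on which the paper relies, the Rademacher complexity is $2$, while the claimed bound is $\sqrt2$. Section 4 shows that no constant factor repairs the claim, and that the error bound can fail with probability one.

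Valid bounds for $n$ bags of size $k$ carry an extra factor. Vector contraction gives $O(\sqrt k)$ (Maurer, 2016). Covering numbers give $O(\log(nk)\log n)$ (Sabato & Tishby, 2012; Suehiro & Takimoto, 2022). The optimal factor $O(\sqrt{\log k})$ is Theorem 5.2 of the preprint *Optimal Rates for Learning $k$-Means* (arXiv:2612.45100).

This paper gives an elementary proof of the optimal factor, in the data-dependent form that MILEAGE needs. The idea is to learn the maximizing classifier by looking at random bags. A regression argument shows that the prediction errors have a bounded sum. The chain rule shows that two independent batches of observations share little information. The Cauchy–Schwarz inequality then combines these two facts.

## 2. Methodology

### 2.1. Problem Statement and Notation

The $i$-th example has a global vector $\mathbf B_i$, instances $\mathbf B_{i*}=\{\mathbf B_{i1},\dots,\mathbf B_{in_i}\}$, a label $Y_i\in\{\pm1\}$ and a weight $\lambda_i\in[0,1]$. Let $\phi$ be a feature map into a separable Hilbert space, with kernel $K$. The class $\mathcal F_B$ consists of the functions

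$$f(\mathbf B_i,\mathbf B_{i*})=\lambda_i\max_j\langle w,\phi(\mathbf B_{ij})\rangle+(1-\lambda_i)\langle w,\phi(\mathbf B_i)\rangle,\qquad \|w\|\le B.$$

With $\sigma$ uniform on $\{\pm1\}^n$, its empirical Rademacher complexity is

$$\hat R=\frac2n\,\mathbb E\sup_{f\in\mathcal F_B}\sum_{i=1}^n\sigma_if(\mathbf B_i,\mathbf B_{i*}).$$

Shawe-Taylor and Cristianini put an absolute value around the sum. Since $0\in\mathcal F_B$, their version lies between $\hat R$ and $2\hat R$. Write

$$\rho_i^2=\lambda_i^2\max_jK(\mathbf B_{ij},\mathbf B_{ij}),\qquad G^2=\sum_i(1-\lambda_i)^2K(\mathbf B_i,\mathbf B_i).$$

Theorem 3 of (Zhang et al., 2013) contains a maximum over probability vectors $\varphi_i$, which is attained at vertices of the simplex. That theorem therefore asserts $\hat R\le\Delta_0$, where

$$\Delta_0=\frac{2B}n\Big(\sqrt{\textstyle\sum_i\rho_i^2}+G\Big).\tag{1}$$

The objective here is to prove $\hat R\le\Delta$, where

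$$\Delta=\frac{2B}n\Big(60\sqrt{\textstyle\sum_i\rho_i^2\ln(en_i)}+G\Big).\tag{2}$$

Mutual information, in nats, is denoted by $I(\cdot\,;\cdot)$. Besides the chain rule and the data processing inequality, two standard facts are used.

**(A)** *For any random variable $U$, $\ \mathbb E\|\mathbb E[\sigma\mid U]\|^2\le2I(\sigma;U)$.* Pinsker's inequality gives this for each coordinate, and $\sum_iI(\sigma_i;U)\le I(\sigma;U)$ because the coordinates are independent.

**(B)** *If $V$ is a real function of $(\sigma,U)$ and $g\sim\mathcal N(0,1)$ is independent of $(\sigma,U)$, then $I(\sigma;V+g\mid U)\le\frac12\mathbb E(V-c(U))^2$ for every function $c$.* Indeed, the left side is at most the expected relative entropy of $\mathcal N(V,1)$ with respect to $\mathcal N(c(U),1)$.

### 2.2. Method

The work lies in the following normalized problem. Let the vectors $x_{ij}$, $j\le n_i$, lie in the unit ball of $\mathbb R^d$, and let $(p_i)$ be a probability vector. Put

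$$h_i(w)=\max_j\langle w,x_{ij}\rangle,\qquad \Lambda=\sum_ip_i\ln n_i.$$

Each $h_i$ is 1-Lipschitz. The inequality to be proved is

$$\mathbb E\max_{\|w\|\le1}\sum_i\sigma_i\sqrt{p_i}\,h_i(w)\le60\sqrt{1+\Lambda}.\tag{3}$$

Fix a maximizer $W=W(\sigma)$ for each $\sigma$, and let $F(\sigma)=(\sqrt{p_i}\,h_i(W))_{i\le n}$. Then $\|F\|\le1$, and the left side of (3) equals $\mathbb E\langle\sigma,F(\sigma)\rangle$.

The classifier $W$ is observed as follows. Draw bag indices $i_1,i_2,\dots$ from $(p_i)$ and standard Gaussians $g_{sq}$, $s,q\ge1$, independently of each other and of $\sigma$. Let $j_s$ be the least index of an instance in bag $i_s$ with the highest score under $W$. Put

$$X_s=x_{i_sj_s},\qquad z_{sq}=\langle W,X_s\rangle+g_{sq}=h_{i_s}(W)+g_{sq}.$$

The *record* of size $t$ lists $t$ winning instances, each with $t$ noisy readings of its score:

$$Z_t=\big((i_s,j_s)_{s\le t},\ (z_{sq})_{s,q\le t}\big).$$

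The record $Z_0$ is empty. Let $Z_t'$ be defined like $Z_t$, using the indices $t<s,q\le2t$. Given $\sigma$, the records $Z_t$ and $Z'_t$ are independent and identically distributed. Define the *prediction error* and the *shared information* by

$$v_t=\mathbb E\big\|F(\sigma)-\mathbb E[F(\sigma)\mid Z_t]\big\|^2,\qquad J_t=I(Z_t;Z_t').$$

The records $Z_t$ are nested, so $v_t$ is nonincreasing.

### 2.3. Resampling the Signs

A *$t$-refresh* of a sign vector $\tau$ has two steps, each using fresh randomness. First draw a record $Z$ from the law of $Z_t$ given $\sigma=\tau$. Then draw $\tau'$ from the law of $\sigma$ given $Z_t=Z$.

If $\tau$ is uniform, both $(\tau,Z)$ and $(\tau',Z)$ have the law of $(\sigma,Z_t)$, and $\tau,\tau'$ are independent given $Z$. Hence $\tau'$ is uniform and $\mathbb E\|F(\tau)-F(\tau')\|^2=2v_t$.

Two successive $t$-refreshes form a Markov chain

$$\tau\to Z\to\tau'\to Z'\to\tau'',$$

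whose middle triple $(Z,\tau',Z')$ has the law of $(Z_t,\sigma,Z'_t)$. The triangle inequality and data processing give

$$\mathbb E\|F(\tau)-F(\tau'')\|^2\le8v_t,\qquad I(\tau;\tau'')\le I(Z;Z')=J_t.\tag{4}$$

This is the reason for refreshing twice. The distance at most doubles, while the information retained is limited to what two records share.

## 3. Discussions and Theoretical Analysis

The closest result is Theorem 5.2 of arXiv:2612.45100. Up to the constant, it is (3) with equal $p_i$ and a common bound on the $n_i$, so the optimal order is not new here. Its proof is described as approximating the maximizer in several steps. Only an excerpt of that preprint was available to me. I therefore cannot certify that the proof below is simpler than that one, or exclude an overlap in method. The supplement of (Zhang et al., 2013) was also unavailable to me; the counterexamples concern the published statements.

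In (Sabato & Tishby, 2012), the bag class is controlled through covering numbers of the instance class. That approach covers general classes and pooling rules, at the price of logarithms in $n$. The present argument uses a special property of the maximum: the classifiers for which a given instance wins form a convex set, on which the score is linear.

The tools have earlier sources. Chaining with mutual information is due to (Asadi et al., 2018), and its Markov chain form to (Zhou et al., 2022). Posterior resampling is used for suprema of processes in, for example, (Pathak & Zhivotovskiy, 2026). Revealing random coordinates and telescoping a potential is the pinning idea of (Montanari, 2008; Raghavendra & Tan, 2012). The quantity $J_t$ is a predictive information in the sense of (Bialek et al., 2001). Rank-one telescoping is familiar from online ridge regression (Vovk, 2001; Azoury & Warmuth, 2001). No theorem from these papers is assumed.

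Theorem 1 and Theorem 2 bound the two quantities in (4). Let $D=\{1,2,4,8,\dots\}$.

**Theorem 1:** $\sum_{t\ge0}v_t\le5$ and $\sum_{t\in D}t\,v_t\le10$.

**Proof:** Fix $t$. Write $h=h_{i_{t+1}}$ and $V=h(W)=\langle W,X_{t+1}\rangle$. Put

$$m_t=\mathbb E[W\mid Z_t],\qquad m_t'=\mathbb E[W\mid Z_t,i_{t+1},j_{t+1}].$$

The inequalities $\langle W,X_{t+1}\rangle\ge\langle W,x_{i_{t+1}j}\rangle$ are preserved by the second conditional expectation. Thus $X_{t+1}$ also wins under $m'_t$, and

$$h(m'_t)=\langle m'_t,X_{t+1}\rangle=\mathbb E[V\mid Z_t,i_{t+1},j_{t+1}].$$

Let $\varepsilon_t=\mathbb E(V-h(m'_t))^2$. This is the least mean squared error in predicting $V$ from $(Z_t,i_{t+1},j_{t+1})$. Since $i_{t+1}$ is independent of $(\sigma,Z_t)$, orthogonality and the Lipschitz property give

$$v_t\le\sum_ip_i\,\mathbb E\big(h_i(W)-h_i(m_t)\big)^2=\mathbb E(V-h(m_t))^2\le\varepsilon_t+\mathbb E\|m'_t-m_t\|^2.$$

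The sequence $m_0,m_0',m_1,m_1',\dots$ is a martingale in the unit ball, so $\sum_t\mathbb E\|m'_t-m_t\|^2\le1$.

To bound $\varepsilon_t$, use ridge regression. Let

$$A_t=\mathrm{Id}+\sum_{s\le t}X_sX_s^T,\qquad u_t=A_t^{-1}X_{t+1}.$$

Then

$$V=\langle W,A_tu_t\rangle=\langle u_t,W\rangle+\sum_{s\le t}\langle u_t,X_s\rangle\langle W,X_s\rangle.$$

Predict $V$ by dropping the first term and replacing each $\langle W,X_s\rangle$ by the average of its $t$ readings. The errors of these averages are centered, have variance $1/t$, and are independent of each other and of $W,X_1,X_2,\dots$. Also, $\mathbb E\langle u_t,X_s\rangle^2$ is the same for all $s\le t$, by exchangeability. Therefore

$$\varepsilon_t\le\mathbb E\langle u_t,W\rangle^2+\mathbb E\langle u_t,X_1\rangle^2.\tag{5}$$

For $t=0$ the prediction is $0$, and (5) still holds. By the Sherman–Morrison formula,

$$A_t^{-1}-A_{t+1}^{-1}=\frac{u_tu_t^T}{1+\langle X_{t+1},A_t^{-1}X_{t+1}\rangle}\succeq\frac12u_tu_t^T.$$

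Summing gives $\sum_tu_tu_t^T\preceq2\,\mathrm{Id}$ for every outcome. Applying this to the vectors $W$ and $X_1$ in (5) yields $\sum_t\varepsilon_t\le4$, and so $\sum_tv_t\le5$.

The second claim follows from monotonicity, since $t\,v_t\le2\sum_{t/2<s\le t}v_s$ for $t\in D$. □

**Theorem 2:** $\sum_{t\in D}J_t/t\le2\Lambda+11$.

**Proof:** Let $\eta_t=I(\sigma;Z_t)$. Since $Z_t$ and $Z'_t$ are independent given $\sigma$, the chain rule gives

$$I(\sigma;Z_t,Z'_t)=2\eta_t-J_t.$$

The record $Z_{2t}$ consists of $Z_t$, $Z_t'$ and $2t^2$ further readings. Reveal these readings one at a time.

For a reading $z_{sq}$ with $s>t$, the index $i_s$ is independent of $(\sigma,Z_t)$. Hence $h_{i_s}(W)$ can be predicted from the already revealed pair $(Z_t,i_s)$ with mean squared error

$$\sum_ip_i\,\mathbb E\operatorname{Var}(h_i(W)\mid Z_t)=v_t.$$

For $s\le t$, the same holds with $Z_t'$ in place of $Z_t$. By (B), each further reading adds at most $v_t/2$ to the information about $\sigma$. Thus $\eta_{2t}\le2\eta_t-J_t+t^2v_t$, that is,

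$$\frac{J_t}t\le2\Big(\frac{\eta_t}t-\frac{\eta_{2t}}{2t}\Big)+t\,v_t.$$

By Theorem 1, the sum over $t\in D$ is at most $2\eta_1+10$. Finally, $i_1$ carries no information about $\sigma$, the index $j_1$ has entropy at most $\Lambda$ given $i_1$, and $z_{11}$ adds at most $1/2$ by (B) with $c=0$. So $\eta_1\le\Lambda+1/2$. □

These two estimates yield the corrected forms of Theorems 3 and 4 of (Zhang et al., 2013).

**Theorem 3:** Inequality (3) holds. Consequently, for every sample and all weights $\lambda_i\in[0,1]$,

$$\hat R\le\Delta=\frac{120B}n\sqrt{\sum_{i=1}^n\lambda_i^2\ln(en_i)\max_jK(\mathbf B_{ij},\mathbf B_{ij})}+\frac{2B}n\sqrt{\sum_{i=1}^n(1-\lambda_i)^2K(\mathbf B_i,\mathbf B_i)}.$$

**Proof:** Fix $T\in D$ and set $\sigma^{(2T)}=\sigma$. For $t=T,T/2,\dots,1$, obtain $\sigma^{(t)}$ from $\sigma^{(2t)}$ by two $t$-refreshes. By (A), data processing and (4),

$$\mathbb E\|\mathbb E[\sigma\mid\sigma^{(t)}]\|^2\le2J_t\qquad(t\in D,\ t\le T).$$

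Expand

$$\mathbb E\langle\sigma,F(\sigma)\rangle=\mathbb E\langle\sigma,F(\sigma^{(1)})\rangle+\sum_{t\in D,\ t\le T}\mathbb E\big\langle\sigma,F(\sigma^{(2t)})-F(\sigma^{(t)})\big\rangle.$$

In the first term on the right, $\sigma$ may be replaced by $\mathbb E[\sigma\mid\sigma^{(1)}]$. In the term with index $t$, the Markov property allows it to be replaced by $\mathbb E[\sigma\mid\sigma^{(2t)}]$. Cauchy–Schwarz and (4) then give

$$\mathbb E\langle\sigma,F(\sigma)\rangle\le\sqrt{2J_1}+\sum_{t\in D,\ t<T}\sqrt{2J_{2t}}\sqrt{8v_t}+\sqrt{8nv_T}.$$

The last term tends to $0$ as $T\to\infty$, by Theorem 1. A second use of Cauchy–Schwarz, with Theorems 1 and 2, gives

$$\mathbb E\langle\sigma,F(\sigma)\rangle\le\Big(2\sum_{t\in D}\frac{J_t}t\Big)^{1/2}\Big(1+16\sum_{t\in D}t\,v_t\Big)^{1/2}\le\sqrt{161(4\Lambda+22)}\le60\sqrt{1+\Lambda}.$$

This proves (3).

To bound $\hat R$, take the suprema of the local and global parts separately. The expected supremum of the global part is

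$$B\,\mathbb E\Big\|\sum_i\sigma_i(1-\lambda_i)\phi(\mathbf B_i)\Big\|\le BG$$

by Jensen's inequality. For the local part, discard the bags with $\rho_i=0$, which contribute nothing. Project $w$ onto the finite-dimensional span of the remaining feature vectors. Apply (3) with $x_{ij}=\lambda_i\phi(\mathbf B_{ij})/\rho_i$ and $p_i=\rho_i^2/\sum_l\rho_l^2$. After multiplication by $B(\sum_l\rho_l^2)^{1/2}$, the bound becomes $60B(\sum_i\rho_i^2\ln(en_i))^{1/2}$. □

For an error bound, $\mathcal F_B$ must be a fixed class of functions that is also defined on unseen examples. Suppose therefore that the weight of an example is a measurable function of that example, chosen before the sample is drawn.

**Theorem 4:** Let the examples be i.i.d. and let $\kappa\in(0,1)$. With probability at least $1-\kappa$, the following holds for all $f\in\mathcal F_B$:

$$P\big(Y\ne\operatorname{sign}f(\mathbf B,\mathbf B_*)\big)\le\frac1n\sum_{i=1}^n\max\{0,1-Y_if(\mathbf B_i,\mathbf B_{i*})\}+\Delta+3\sqrt{\frac{\ln(2/\kappa)}{2n}}.\tag{6}$$

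**Proof:** Two textbook results are used (Mohri et al., 2018, Theorem 3.3 and Lemma 5.7). First, let $\mathcal L$ be a class of $[0,1]$-valued functions and let $\xi_1,\dots,\xi_n$ be i.i.d. With probability at least $1-\kappa$, every $\ell\in\mathcal L$ satisfies

$$\mathbb E\,\ell\le\frac1n\sum_i\ell(\xi_i)+\frac2n\mathbb E_\sigma\sup_{\ell'\in\mathcal L}\sum_i\sigma_i\ell'(\xi_i)+3\sqrt{\frac{\ln(2/\kappa)}{2n}}.$$

Second, composing a real-valued class with a 1-Lipschitz function does not increase this expected supremum.

Apply both to $\ell=\psi(Yf)$, where $\psi(a)=\min\{1,\max\{0,1-a\}\}$. This loss lies between the zero-one loss and the hinge loss. Since $(\sigma_iY_i)_i$ is uniform given the sample, the middle term is at most $\hat R$, and $\hat R\le\Delta$ by Theorem 3. □

Theorem 4 of (Zhang et al., 2013) is (6) with $\Delta_0$ in place of $\Delta$. The next section shows that this stronger statement fails.

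## 4. Counterexamples

### 4.1. Synthetic Bags

The construction indexes instances by sets of bags, an idea used for VC-dimension lower bounds in (Sabato & Tishby, 2012).

Take the linear kernel and orthonormal vectors $\mathbf e_0$ and $\mathbf e_S$, $S\subseteq\{1,\dots,M\}$. For $a\in\{1,\dots,M\}$, a bag of *type* $a$ consists of the $k=2^{M-1}$ instances $\mathbf e_0+\mathbf e_S$ with $a\in S$. Its global vector is the average of its instances, as in the synthetic and image experiments of (Zhang et al., 2013). Fix $\lambda_0\in(0,1]$ and allow any weights in $[\lambda_0,1]$, for instance a constant weight.

Let $w=\alpha\mathbf e_0+\beta\mathbf e_S$ with $\beta\ge0$. A bag of type $a$ and weight $\lambda$ receives the score

$$f=\alpha+\beta c\,\mathbf 1\{a\in S\},\qquad c=\lambda+\frac{1-\lambda}k\ge\lambda_0.\tag{7}$$

All feature vectors have squared norm at most $2$, and $\lambda^2+(1-\lambda)^2\le1$. By Cauchy–Schwarz, every sample therefore has

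$$\Delta_0\le4B/\sqrt n.\tag{8}$$

### 4.2. Comparison Results

**Theorem 5:**

(a) If the sample has $q\ge1$ bags of each type, so that $n=Mq$, then $\hat R\ge\lambda_0B\sqrt{\log_2(2k)/(3n)}$. In particular, $\hat R>\Delta_0$ when $B>0$ and $M>48/\lambda_0^2$.

(b) Let $B=\sqrt{1+4/\lambda_0^2}$ and fix $\kappa\in(0,1)$. For every sufficiently large $n$, there is a distribution for which (6), with $\Delta_0$ in place of $\Delta$, is violated by some $f\in\mathcal F_B$ with probability one.

**Proof:** (a) Let $U_a=\sum\sigma_ic_i$, where the sum is over the bags of type $a$ and $c_i$ is as in (7). Then $\mathbb EU_a^2\ge\lambda_0^2q$ and $\mathbb EU_a^4\le3(\mathbb EU_a^2)^2$. Hölder's inequality $(\mathbb EU_a^2)^3\le(\mathbb E|U_a|)^2\,\mathbb EU_a^4$ gives $\mathbb E|U_a|\ge\lambda_0\sqrt{q/3}$.

Choose $w=B\mathbf e_S$ with $S=\{a:U_a>0\}$. By (7) and the symmetry of $U_a$,

$$\hat R\ge\frac{2B}n\sum_a\mathbb E\max\{U_a,0\}=\frac Bn\sum_a\mathbb E|U_a|\ge\lambda_0B\sqrt{\frac M{3n}}.$$

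Now use $M=\log_2(2k)$ and compare with (8).

(b) Take $M=2n$, draw the types uniformly, and give every bag the label $+1$. Let $S$ be the set of types in the sample, and put $w=-\mathbf e_0+(2/\lambda_0)\mathbf e_S$. Then $\|w\|=B$.

By (7), every training bag has score at least $1$, so the empirical hinge loss is zero. Every unseen type has score $-1$, so the error probability is at least $1/2$. By (8), the claimed upper bound is at most $4B/\sqrt n+3\sqrt{\ln(2/\kappa)/(2n)}$, which tends to zero. □

Part (a) shows that the factor $\sqrt{\ln(ek)}$ in Theorem 3 is necessary up to a constant, even for arbitrarily large $n$.

Requiring the weights to come from the MILEAGE updates does not rescue the original claims. With prior positive ratios $1/2$, problem (4) of (Zhang et al., 2013) chooses each weight to minimize

$$C\cdot(\text{hinge loss})-b\ln(\lambda(1-\lambda)),\qquad b=\gamma e^{-\mu/2}-1,$$

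where $C,\gamma,\mu$ are hyperparameters. For $\|w\|\le B$, the first term is $3CB$-Lipschitz in $\lambda$ on the bags above. If $b\ge2CB$, the second term has slope at most $-8b/3<-3CB$ on $(0,1/4]$. Every local minimizer is then at least $1/4$, and Theorem 5 applies with $\lambda_0=1/4$.

## 5. Conclusions

The Rademacher and error bounds published for MILEAGE are false as stated. They hold once the local contribution of each bag is multiplied by $60\sqrt{\ln(en_i)}$, and this order is optimal for the Rademacher bound. The proof telescopes the second moment of a martingale, an inverse matrix, and the information per observed bag. Two questions are left open: (1) how far the constant can be reduced, since vector contraction remains numerically better for small bags; (2) what error bound holds when the weight rule is itself learned from the sample.
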